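\documentclass[oneside,11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Income Threshold For Never Retiring In General Financial Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider an agent who chooses consumption, investment, and an irreversible retirement time. Gang and Shin showed that, under exponential utility in the Black--Scholes market, she never retires exactly when her income $Y$ is at least the consumption value $\Delta$ of the leisure gained by retiring. We prove the same criterion in a general arbitrage-free market, allowing incompleteness, jumps, cone constraints, and proportional transaction costs, for every utility whose relative risk aversion tends to infinity. The restriction on preferences is sharp: if relative risk aversion is bounded, then for every $Y>0$ there is a jump-diffusion market in which the agent never retires. We also obtain the exact criterion for a replicable random income. Finally, for exponential utility in incomplete L\'evy markets, we locate the retirement boundary at $\kappa^{-1}\ln(\Delta/(\Delta-Y))$ up to an error that is bounded uniformly in $Y$, where $\kappa$ solves an explicit equation.
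\end{abstract}

\maketitle

\section{Introduction}

Adding a voluntary retirement date to the consumption and investment problem of Merton \cite{M} produces a mixed problem of control and stopping (Karatzas and Wang \cite{KW}; Choi and Shim \cite{CS}; Farhi and Panageas \cite{FP}; Dybvig and Liu \cite{DL}). Later work treats unemployment risk (Bensoussan et al.\ \cite{BJP}), a mandatory retirement date (Yang and Koo \cite{YK}), and habit formation with jumps (Guan et al.\ \cite{G}). A basic question in any such model is whether the option to retire is ever used.

Our starting point is the main theorem of Gang and Shin \cite[Theorem 8.2]{GS}. Their agent has exponential utility of $\alpha c+(1-\alpha)l$, where $c$ is consumption and leisure $l$ rises from $\underline L$ to $\overline L$ at retirement. She earns a constant income $Y$ and trades in the Black--Scholes market. She never retires if and only if
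\begin{equation}\label{criterion}
Y\ge\Delta,\qquad\text{where }\Delta=\tfrac{1-\alpha}{\alpha}(\overline L-\underline L),
\end{equation}
and otherwise she retires at a threshold. In the same market, Jeon and Koo \cite[Assumption 2]{JK} give the corresponding condition for general utilities in terms of conjugate functions. Gang, Park, and Shin \cite[Lemma 4.2(b)]{GPS} find a condition of the form \eqref{criterion} for power utility with income support and a borrowing limit. All three papers reduce the problem to stopping a geometric Brownian motion, which requires a complete market with constant coefficients.

No market parameter appears in \eqref{criterion}, so one may ask whether the criterion depends on the market at all. We show that the answer is determined by the agent's risk aversion at high consumption. Our arguments work directly with plans and value functions and use no dual problem.

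There are three contributions. First, the criterion $Y\ge\Delta$ holds in every market whose trading opportunities form a convex cone and in which an annuity has a finite, arbitrage-free price. This is true for exponential utility and for every utility whose relative risk aversion tends to infinity (Theorem \ref{main}). The sufficiency of $Y\ge\Delta$ is elementary, and the work lies in its necessity. For a replicable random income with market value $h_t$, the criterion becomes $rh_t\ge\Delta$ at all times, where $r$ is the interest rate (Theorem \ref{random}).

Second, for exponential utility in a L\'evy market with several assets and cone constraints, immediate retirement is optimal at some wealth level exactly when $Y<\Delta$. We enclose the retirement region between two half-lines whose endpoints remain a bounded distance apart, and we find the exact rate at which they diverge as $Y\uparrow\Delta$ (Theorem \ref{boundary}).

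Third, the criterion is not independent of the market for any utility with bounded relative risk aversion. For such a utility, crash risk can bring the critical income arbitrarily close to zero (Theorem \ref{failure}). Among utilities whose relative risk aversion has a limit, this characterizes those for which the criterion holds in all markets (Corollary \ref{summary}).

Sections \ref{sec:model} and \ref{sec:problem} set up the model and the problem. Section \ref{sec:post} estimates the post-retirement value, and Section \ref{sec:return} derives the criterion. Section \ref{sec:merton} studies the Merton problem with jumps, which is used in Section \ref{sec:boundary} to locate the free boundary. Section \ref{sec:sharp} proves sharpness, and Section \ref{sec:end} concludes.

\section{Model}\label{sec:model}

Let $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},\PP)$ satisfy the usual conditions. The agent weights dates and states by a probability measure $\m$ on the progressive $\sigma$-field. We write $\langle g\rangle=\int g\,d\m$, with $\langle g\rangle=-\infty$ if $g^-$ is not integrable. The standard choice is $\m=\beta e^{-\beta t}dt\otimes\PP$ with $\beta>0$. Other choices give finite or random lifetimes and discrete time.

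A \emph{market} is a set $\M$ of pairs $(x,n)$, where $x\in\R$ and $n$ is a progressively measurable process bounded from below. Membership means that initial wealth $x$ can finance the net expenditure rate $n$. We require the following.
\begin{itemize}
\item[(M1)] $\M$ is closed under addition and under multiplication by nonnegative constants.
\item[(M2)] If $(x,n)\in\M$, $x'\ge x$, and $n'\le n$ is bounded from below, then $(x',n')\in\M$.
\item[(M3)] There is $a>0$ such that $(a,1)\in\M$ and $\sup\{\m(A):(x,\one_A)\in\M\}<1$ for each $x\in[0,a)$.
\end{itemize}
Thus $a$ is the superhedging price of a unit annuity. Condition (M3) is a no-arbitrage condition: a smaller sum cannot buy the annuity with probability arbitrarily close to one.

\begin{example}\label{ex:dens}
Let $\mathcal D$ be a family of nonnegative state-price densities with $a=\sup_{\zeta\in\mathcal D}\langle\zeta\rangle\in(0,\infty)$. Then $\M=\{(x,n):\sup_{\zeta\in\mathcal D}\langle\zeta n\rangle\le x\}$ is a market. For (M3), choose $\zeta$ with $\langle\zeta\rangle>x$ and use the absolute continuity of the integral. The market is \emph{complete} if $\mathcal D$ has one element. Interest rates may be random.
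\end{example}

\begin{example}[Semimartingale market]\label{ex:semi}
Take the standard $\m$, a bond with rate $r>0$, an $\R^N$-valued semimartingale $R$ of cumulative excess returns, and a closed convex cone $K\subset\R^N$. A portfolio $\pi$ is predictable, $R$-integrable, and $K$-valued, and wealth follows
\begin{equation}\label{wealth}
dX_t=(rX_t-n_t)\,dt+\pi_t\cdot dR_t,\qquad X_0=x.
\end{equation}
We assume that there is a strictly positive martingale $Z$ with $Z_0=1$ such that
\begin{equation}\label{deflator}
e^{-rt}Z_tX_t+\int_0^te^{-rs}Z_sn_s\,ds\quad\text{is a supermartingale whenever }X\ge0\text{ and }n\ge0.
\end{equation}
This holds if $R$ has a locally equivalent local martingale measure. Let $(x,n)\in\M$ if $n$ is locally integrable and some portfolio keeps $X$ bounded from below. Applying \eqref{deflator} to $X+C$ and $n+rC$ for a large constant $C$ gives
\[
X_t\ge\E\Big[\int_t^\infty e^{-r(s-t)}\frac{Z_s}{Z_t}\,n_s\,ds\,\Big|\,\mathcal F_t\Big].
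\]
Hence $\M$ is a market with $a=1/r$. For $n=c-Y\one_{[0,\tau)}$ with $c\ge0$, the same inequality shows that boundedness from below is equivalent to the borrowing limit $X_t\ge-\frac Yr\one_{\{t<\tau\}}$. This is the limit in \cite{GS}, with equality allowed.
\end{example}

A subset of a market that satisfies (M1) and (M2) and contains $(a,1)$ is again a market. We may therefore add to Example \ref{ex:semi} proportional transaction costs on the stocks, a higher rate for borrowing, or a ban on borrowing against future income.

\section{Optimization problem}\label{sec:problem}

Utility before retirement is a concave, strictly increasing function $u:[0,\infty)\to[-\infty,\infty)$, with right derivative $u'$. Utility after retirement is
\[
\bar u(c)=u(c+\delta(c)),\qquad 0\le\delta\le\Delta,\qquad\lim_{c\to\infty}\delta(c)=\Delta\in(0,\infty),
\]
where the Borel function $\delta$ is the consumption value of the additional leisure. For any utility of $\alpha c+(1-\alpha)l$, and in particular in \cite{GS}, $\delta$ is the constant in \eqref{criterion}.

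Let $Y>0$. A plan consists of a consumption rate $c\ge0$ and a stopping time $\tau\in[0,\infty]$. It is admissible for $x\ge0$ if $(x,c-Y\one_{[0,\tau)})\in\M$. The value function is
\[
V(x)=\sup_{(c,\tau)}\big\langle u(c)\one_{[0,\tau)}+\bar u(c)\one_{[\tau,\infty)}\big\rangle .
\]
Let $P(x)$ be the same supremum with $\tau=0$, the post-retirement value. Let $W(x)$ be the supremum with $\tau=\infty$, the value of working forever. We say that the agent \emph{never retires} if $V=W$ on $[0,\infty)$. For a Borel function $v$, put
\[
F_v(x)=\sup\{\langle v(c)\rangle:c\ge0,\ (x,c)\in\M\},\qquad F=F_u .
\]
In particular, $P=F_{\bar u}$.

The criterion will follow from either of two conditions. The first restricts only preferences.
\begin{itemize}
\item[(R)] $u'(qc)/u'(c)\to0$ as $c\to\infty$, for every $q>1$.
\item[(C)] $(-a,-1)\in\M$. For each $\eps>0$, $(\eps,\one_A)\in\M$ whenever $\m(A)$ is small enough. The function $F$ is finite on $(0,\infty)$, and $F(x)/x\to0$ as $x\to\infty$.
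\end{itemize}
Integrating $u''/u'$ from $c$ to $qc$ shows that (R) holds if $-cu''(c)/u'(c)\to\infty$, as for exponential utility. Condition (C) holds in every complete market whose dual value function is finite. Under (R), we have $u'(2z)\le u'(z)/4$ for large $z$. Hence $u$ is bounded above, and
\begin{equation}\label{tail}
zu'(z)\le2z_0u'(z_0)\qquad\text{for all large $z_0$ and all $z\ge z_0$.}
\end{equation}

\section{Value function for post-retirement}\label{sec:post}

In this section we show that a wealthy agent values additional leisure at nearly its superhedging price, although she cannot sell it. This is related to the convergence of indifference prices to superhedging prices as risk aversion grows (Carassus and R\'asonyi \cite{CR}). Here the utility is fixed and wealth grows.

\begin{lemma}\label{lem:na}\ \\
(i) For each $q>1$ there is $\eta>0$ such that $\m(c\le qw)\ge\eta$ whenever $w>0$, $c\ge0$, and $(aw,c)\in\M$.\\
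(ii) Under (R) or (C), $F$ is finite, concave, and strictly increasing on $(0,\infty)$.
\end{lemma}

\begin{proof}
(i) Since $\one_{\{c>qw\}}\le c/(qw)$, we have $(a/q,\one_{\{c>qw\}})\in\M$. Now apply (M3).

(ii) We have $u(x/a)\le F(x)\le u(\infty)$, so $F$ is finite under either condition. It is concave and nondecreasing by (M1) and (M2). If it were not strictly increasing, it would be constant on a half-line, and the constant would be $u(\infty)<\infty$. However, (i) gives $F(aw)\le(1-\eta)u(\infty)+\eta u(2w)<u(\infty)$.
\end{proof}

For the rest of this section, fix numbers $0<s<d$ and $c_0\ge0$ and a Borel function $v$ with
\begin{equation}\label{v}
v\ge u\ \text{ on }[0,\infty),\qquad v(c)\ge u(c+d)\ \text{ for }c\ge c_0 .
\end{equation}
Choose $\eps>0$ and $q>1$ with $q^4(s+\eps)\le d$, and define
\[
\lambda_w=1-\frac{s+\eps}{w},\qquad g(w)=\frac\eps2\,u'(q^2w)>0 .
\]

\begin{lemma}\label{lem:point}
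Assume (R) and let $\eta>0$. There is $w_0>s+\eps$ such that, for all $w\ge w_0$ and $c\ge0$,
\[
v(\lambda_wc+\eps)\ge u(c)+g(w)\big(\one_{\{c\le qw\}}-\tfrac\eta2\big).
\]
\end{lemma}

\begin{proof}
Let $w$ be large and put $c'=\lambda_wc+\eps$. If $c\le c_0+d$, then $c'\ge c+\eps/2$. If $c_0+d<c\le q^4w$, then $c'\ge c+\eps-d\ge c_0$. In both cases \eqref{v} gives
\[
v(c')\ge u(c+\eps/2)\ge u(c)+\tfrac\eps2u'(c+\eps/2)\ge u(c)+g(w)\one_{\{c\le qw\}} .
\]
Now let $c>q^4w$. Since $\lambda_w\ge1/q$, the number $z=\lambda_wc$ is at least $q^3w$. By concavity and \eqref{tail},
\[
u(c)-v(c')\le(c-z)u'(z)\le\frac{q(s+\eps)}{w}\,zu'(z)\le2d\,u'(q^3w).
\]
By (R), the last expression is at most $\eta g(w)/2$ for large $w$.
\end{proof}

\begin{proposition}\label{prop:key}
Under (R) or (C), $F_v(x)\ge F(x+as)$ for all large $x$.
\end{proposition}

\begin{proof}
Let $c\ge0$ and $(x+as,c)\in\M$.

Assume (R), take $\eta$ from Lemma \ref{lem:na}(i), and put $w=x/a+s$. The stream $\lambda_wc+\eps$ is financed by $\lambda_waw+a\eps=x$. If $w\ge w_0$, then Lemma \ref{lem:point} gives $\langle v(\lambda_wc+\eps)\rangle\ge\langle u(c)\rangle$. Taking the supremum over $c$ proves the claim.

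Assume (C), and put $A=\{c<c_0+d\}$. Since $(x+as+a,c+1)\in\M$, the concavity of $u$ gives
\[
\big(u(c_0+d+1)-u(c_0+d)\big)\,\m(A)\le F(x+as+a)-\langle u(c)\rangle .
\]
As $F$ is concave and $F(x)/x\to0$, we have $F(x+as+a)-F(x+as)\to0$. So, for large $x$ and every $c$ with $\langle u(c)\rangle$ close enough to $F(x+as)$, the set $A$ is so small that $(a(1-s/d),\one_A)\in\M$. The stream $c'=c-d+d\one_A\ge0$ is then financed by $x+as-ad+a(d-s)=x$, and $v(c')\ge u(c)$ by \eqref{v}. Let $\langle u(c)\rangle$ tend to $F(x+as)$.
\end{proof}

\section{Return to the original problem}\label{sec:return}

We can now compare the three value functions.

\begin{theorem}[Condition for no retirement]\label{main}
Let $\M$ be any market, and assume (R) or (C).\\
(i) For every $\eps>0$ and all large $x$,
\begin{gather*}
F(x+a\Delta-\eps)\le P(x)\le F(x+a\Delta),\qquad F(x+aY-\eps)\le W(x)\le F(x+aY),\\
F\big(x+a\max(Y,\Delta)-\eps\big)\le V(x)\le F\big(x+a\max(Y,\Delta)\big).
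\end{gather*}
(ii) The agent never retires if and only if $Y\ge\Delta$. If $Y<\Delta$, then $P(x)>W(x)$ for all large $x$.
\end{theorem}

\begin{proof}
(i) Let $(c,\tau)$ be admissible, with net expenditure $n$. Its payoff is at most $\langle u(c')\rangle$, where
\[
c'=c+\Delta\one_{[\tau,\infty)}=n+Y\one_{[0,\tau)}+\Delta\one_{[\tau,\infty)} .
\]
Since $(x,n)$ and $(a,1)$ belong to $\M$, the three upper bounds follow from (M1) and (M2).

For the lower bound on $P$, apply Proposition \ref{prop:key} with $v=\bar u$ and $s<d<\Delta$, where $s$ is close to $\Delta$. For $W$, note that $W\ge F_v$ with $v=u(\cdot+Y)$, because the agent may consume her income as it arrives. Apply the proposition with $d=Y$ and $s$ close to $Y$. Finally, $V\ge\max(P,W)$.

(ii) Let $Y\ge\Delta$. The plan $(c+Y\one_{[\tau,\infty)},\infty)$ has the same net expenditure as $(c,\tau)$, and $u(c+Y)\ge\bar u(c)$. Hence $V=W$. If $Y<\Delta$, take $\eps<a(\Delta-Y)$. By (i) and Lemma \ref{lem:na}(ii), for large $x$,
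\[
W(x)\le F(x+aY)<F(x+a\Delta-\eps)\le P(x).\qedhere
\]
\end{proof}

We next allow income to vary. In the market of Example \ref{ex:semi}, call an income rate $Y_t\ge0$ \emph{replicable with value $h$} if $h\ge0$, $h_0$ is constant, and
\[
dh_t=(rh_t-Y_t)\,dt+\xi_t\cdot dR_t,
\]
where both $\xi$ and $-\xi$ are portfolios. A plan is now admissible if some portfolio keeps $X_t\ge-h_t\one_{\{t<\tau\}}$. Constant income corresponds to $h=Y/r$. The market need not be complete.

\begin{theorem}[Random income]\label{random}
Assume (R), and let income be replicable with value $h$. The agent never retires if and only if, almost surely, $rh_t\ge\Delta$ for all $t\ge0$.
\end{theorem}

\begin{proof}
Suppose that $rh\ge\Delta$. Given $(c,\pi,\tau)$ with wealth $X$, let the agent keep working after $\tau$ and use $(c+\Delta,\pi-\xi)$. If $X'$ is her new wealth, then $D=X'+h-X$ satisfies $dD=(rD-\Delta)dt$ after $\tau$, with $D_\tau=h_\tau\ge\Delta/r$. Hence $X'+h\ge X\ge0$ after $\tau$. The new plan is admissible and at least as good, so $V=W$.

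Suppose that the condition fails, and normalize $u(\infty)=0$. By right-continuity, there are $t\ge0$ and $s\in(0,\Delta)$ such that $B=\{rh_t\le s\}$ has positive probability. We use the notation of Lemma \ref{lem:point} with $v=\bar u$ and $d\in(s,\Delta)$. Put
\[
\langle\phi\rangle_t=\E\Big[\int_t^\infty\beta e^{-\beta(t'-t)}\phi_{t'}\,dt'\,\Big|\,\mathcal F_t\Big],\qquad
\zeta_{t'}=\frac r\beta\,e^{(\beta-r)(t'-t)}\frac{Z_{t'}}{Z_t}.
\]
Then $\langle\zeta\rangle_t=1$. After replacing $B$ by an $\mathcal F_t$-measurable subset of positive probability, we find a constant $j$ with $\langle\zeta\one_{\{\zeta>j\}}\rangle_t\le\frac12(1-\frac1q)$ on $B$.

Consider any plan with $\tau=\infty$. The process $\hat X=X+h\ge0$ solves \eqref{wealth} with expenditure $c$ and portfolio $\pi+\xi$. Put $w=r\hat X_t$. By \eqref{deflator}, $\langle\zeta c\rangle_t\le w$, so $\langle\zeta\one_{\{c>qw\}}\rangle_t\le1/q$. Therefore
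\begin{equation}\label{cond}
\langle\one_{\{c\le qw\}}\rangle_t\ge\eta:=\tfrac1{2j}\big(1-\tfrac1q\big)\qquad\text{on }B .
\end{equation}
Take $w_0$ from Lemma \ref{lem:point}. By \eqref{cond}, the payoff of the plan is at most $e^{-\beta t}\eta\,u(qw_0)\,\PP(B\cap\{w<w_0\})$, where $u(qw_0)<0$. Since $W(x)\ge u(rx)\to0$, we can fix $x$ so large that every plan with payoff close enough to $W(x)$ satisfies $\PP(B\cap\{w<w_0\})\le\PP(B)/3$. Since $\E[Z_t\hat X_t]\le e^{rt}(x+h_0)$, there is $w_1\ge w_0$, independent of the plan, with $\PP(w>w_1)\le\PP(B)/3$.

Modify such a plan on $B'=B\cap\{w_0\le w\le w_1\}$ by retiring at time $t$ and then using $(\lambda_wc+\eps,\lambda_w(\pi+\xi))$. On $B'$ we have $X_t\ge(w-s)/r=\lambda_w\hat X_t+\eps/r$. The new wealth therefore stays at or above $\lambda_w\hat X+\eps/r>0$, and the modified plan is admissible. By Lemma \ref{lem:point} and \eqref{cond}, the payoff increases by at least $e^{-\beta t}\eta\,g(w_1)\PP(B)/6$. This amount is positive and independent of the plan, so $V(x)>W(x)$.
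\end{proof}

\section{Benchmark case (Merton problem with jumps)}\label{sec:merton}

Theorem \ref{main} shows that a wealthy agent with $Y<\Delta$ prefers retiring now to working forever. To show that she also prefers it to every delay, we specialize the market. Income is constant again. From now on all payoffs are divided by $\beta$, so that they take the form $\E\int_0^\infty e^{-\beta t}(\cdots)\,dt$.

A \emph{L\'evy market} is the market of Example \ref{ex:semi}, with locally square-integrable portfolios, in which $R$ is a L\'evy process that generates the filtration. Let $\Sigma$ be its Gaussian covariance matrix and $\nu$ its L\'evy measure. We assume:
\begin{itemize}
\item[(L1)] $R_1$ is square-integrable, with mean $b$ and a positive definite covariance matrix.
\item[(L2)] There is $J\ge0$ with $\pi\cdot z\ge-J|\pi|$ for all $\pi\in K$ and $z\in\operatorname{supp}\nu$.
\item[(L3)] There is no $\pi\in K\setminus\{0\}$ for which $\pi\cdot R$ is nondecreasing.
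\end{itemize}
Condition (L2) holds if the jumps are bounded, and also if prices are positive and short sales are forbidden. Condition (L3) excludes arbitrage. For $\pi\in K$, put
\[
\Lambda(\pi)=\ln\E\big[e^{-\pi\cdot R_1}\big]=-\pi\cdot b+\tfrac12\pi\cdot\Sigma\pi+\int\big(e^{-\pi\cdot z}-1+\pi\cdot z\big)\nu(dz).
\]
By (L1) and (L2), $\Lambda$ and its first two derivatives, taken under the integral, are finite and continuous on $K$, and the Hessian is positive definite. By (L3), $\Lambda$ tends to infinity along every ray of $K$. By convexity, $\Lambda(\pi)\to\infty$ as $|\pi|\to\infty$ in $K$. Let $\vartheta$ be its minimizer on $K$. Under the density process $Z_t=e^{-\vartheta\cdot R_t-\Lambda(\vartheta)t}$, the mean of $R_1$ is $-\nabla\Lambda(\vartheta)$. Since $\pi\cdot\nabla\Lambda(\vartheta)\ge0$ for $\pi\in K$, condition \eqref{deflator} holds automatically.

Define the operators
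\begin{align*}
\mathcal A^\pi\varphi(x)&=\pi\cdot b\,\varphi'(x)+\tfrac12\pi\cdot\Sigma\pi\,\varphi''(x)+\int\big(\varphi(x+\pi\cdot z)-\varphi(x)-\pi\cdot z\,\varphi'(x)\big)\nu(dz),\\
\mathcal L^{c,\pi}\varphi(x)&=(rx-c)\varphi'(x)+\mathcal A^\pi\varphi(x)-\beta\varphi(x).
\end{align*}
Note that $\mathcal A^\pi e^{-sx}=\Lambda(s\pi)e^{-sx}$ for $s>0$. Call $\pi\in K$ \emph{safe at $x$} if $x+\pi\cdot z\ge0$ for $\nu$-almost every $z$. By the compensation formula, a portfolio that keeps $X\ge0$ is safe at $X_{t-}$ for almost every $(t,\omega)$.

We use the standard verification argument in the following form. Let $\varphi$ be bounded below and $C^2$, with bounded derivatives, on a half-line containing the wealth process. Let the running utility $\phi_t$ be bounded below. If $\int_0^te^{-\beta s}\phi_s\,ds+e^{-\beta t}\varphi(X_t)$ has nonpositive drift after a stopping time $T$, then localization and Fatou's lemma give
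\begin{equation}\label{verify}
\E\Big[\int_T^\infty e^{-\beta t}\phi_t\,dt\,\Big|\,\mathcal F_T\Big]\le e^{-\beta T}\varphi(X_T).
\end{equation}

To avoid any regularity assumption on value functions, we average their translates, following an idea of Krylov \cite{Kr}. For $\eta\in(0,1]$, let $\chi_\eta$ be a smooth probability density supported in $[\eta,2\eta]$, and put $\varphi^\eta(x)=\int\varphi(x+s)\chi_\eta(s)\,ds$.

\begin{lemma}\label{lem:smooth}
Let $v$ be finite, concave, and nondecreasing on $[0,\infty)$, and let $F_v$ be finite. Then $F_v^\eta$ is smooth and concave on $[-\eta/2,\infty)$, with bounded derivatives. For $x\ge0$ we have $F_v(x)\le F_v^\eta(x)\le F_v(x+2\eta)$, and
\[
v(c)+\mathcal L^{c,\pi}F_v^\eta(x)\le0\qquad\text{for all $c\ge0$ and all $\pi$ safe at $x$.}
\]
\end{lemma}

\begin{proof}
The function $F_v$ is concave and nondecreasing, hence Lipschitz away from $0$. This gives all the assertions except the last.

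Let $X$ solve \eqref{wealth} from $x$ with the constant controls $(c,\pi)$. Let $T$ be the minimum of $t>0$ and the first time at which $|X-x|\ge\eta/2$. Since $\pi$ is safe at $x$, we have $X\ge-\eta/2$ on $[0,T]$. From initial wealth $x+s$ with $s\ge\eta$, the same controls give wealth at least $X+s\ge\eta/2$ on $[0,T]$. Hence
\[
F_v(x+s)\ge\E\Big[\int_0^Te^{-\beta t'}v(c)\,dt'+e^{-\beta T}F_v(X_T+s)\Big].
\]
Indeed, at time $T$ the agent can round $X_T+s$ down to a fine grid and start a nearly optimal plan driven by $R_{T+\cdot}-R_T$. Integrate the inequality against $\chi_\eta(s)$, apply Dynkin's formula to $F_v^\eta$, divide by $t$, and let $t\downarrow0$.
\end{proof}

In the rest of this section and in the next, utility is that of \cite{GS}. After scaling,
\begin{equation}\label{cara}
\bar u(c)=-e^{-\gamma c},\qquad u(c)=-e^{-\gamma(c-\Delta)},\qquad\gamma>0 .
\end{equation}
For real $c$, put $\mathcal H^{c,\pi}\varphi=-e^{-\gamma c}+\mathcal L^{c,\pi}\varphi$. Up to the factor $e^{-\beta t}$, the drift in the verification argument is
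\begin{equation}\label{drift}
\mathcal H^{c-\Delta,\pi}\varphi-(\Delta-Y)\varphi'\quad\text{before retirement},\qquad\mathcal H^{c,\pi}\varphi\quad\text{after retirement.}
\end{equation}
Our benchmark is the classical solution without sign constraints on consumption and wealth (Merton \cite{M}; see Kallsen \cite{Ka} for L\'evy models). Set
\[
k=\gamma r,\qquad\pi^*=\frac\vartheta k,\qquad\bar c=\frac{\beta-r-\Lambda(\vartheta)}{k},\qquad U(x)=-\frac1r\,e^{-\gamma(rx+\bar c)} .
\]
Writing $c=rx+\bar c+y$, we compute
\begin{equation}\label{HU}
\mathcal H^{c,\pi}U(x)=-|U(x)|\,Q(y,\pi),\qquad Q(y,\pi)=r(e^{-\gamma y}-1+\gamma y)+\Lambda(k\pi)-\Lambda(\vartheta)\ge0 .
\end{equation}
Under the controls $(rX+\bar c,\pi^*)$, a retiree's wealth is $x+G_t$, where $G_t=\pi^*\cdot R_t-\bar ct$. We assume that this wealth can fall:
\begin{itemize}
\item[(L4)] $G$ is not nondecreasing.
\end{itemize}
This holds if $\Sigma\vartheta\ne0$, and also if $\vartheta\neq0$ and $\beta\ge r$. The convex function $\psi(s)=\ln\E[e^{-sG_1}]$ satisfies $\psi(k)=\beta-r$ and tends to infinity as $s\to\infty$. So there is a unique $\rho>k$ with
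\begin{equation}\label{root}
\psi(\rho)=\rho\bar c+\Lambda(\rho\pi^*)=\beta,\qquad\text{and we put }\kappa=\rho-k>0 .
\end{equation}
Below, $C$ denotes positive constants that depend only on the market and on $(\beta,\gamma,\Delta)$. We write $A\asymp B$ if $C^{-1}B\le A\le CB$.

\begin{proposition}\label{prop:gap}
Under (L1)--(L4), $U(x)-P(x)\asymp e^{-\rho x}$ for $x\ge0$.
\end{proposition}

\begin{proof}
Put $x_1=J|\pi^*|+|\bar c|/r$. Since $P\ge-1/\beta$ and $U<0$, the upper bound is clear on $[0,x_1]$. For $x>x_1$, use $(rX+\bar c,\pi^*)$ until $T=\inf\{t:x+G_t\le x_1\}$, and consume and invest nothing afterwards. This plan is admissible by the choice of $x_1$. Before $T$ the expression \eqref{HU} vanishes, so
\[
U(x)-P(x)\le\E\big[e^{-\beta T}(U(X_T)+1/\beta)\big]\le\beta^{-1}\E[e^{-\beta T}]\le\beta^{-1}e^{-\rho(x-x_1)} .
\]
The last step is optional sampling for the positive martingale $e^{-\beta t-\rho G_t}$.

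For the lower bound, let $\rho'=2\rho-k$, so that $\psi(\rho')>\beta$. Put $\varphi=U-\eps(e^{-\rho x}+e^{-\rho'x})$ and $\omega=|y|+|\pi-\pi^*|$. The convex function $Q$ attains its minimum $0$ on $\R\times K$ at $(0,\pi^*)$, and its Hessian is continuous and positive definite. Hence $Q\ge C^{-1}\min(\omega,\omega^2)$. For $s\in\{\rho,\rho'\}$, the convexity of $\Lambda$ gives
\[
\mathcal L^{c,\pi}e^{-sx}=\big(s(\bar c+y)+\Lambda(s\pi)-\beta\big)e^{-sx}\ge\big(\psi(s)-\beta-C\omega\big)e^{-sx}.
\]
Therefore, for $x\ge0$,
\[
\mathcal H^{c,\pi}\varphi(x)\le-C^{-1}e^{-kx}\min(\omega,\omega^2)+\eps Ce^{-\rho x}\omega-\eps\big(\psi(\rho')-\beta\big)e^{-\rho'x}.
\]
If $\eps C^2\le1$, the first two terms add up to at most $\eps^2C^3e^{-\rho'x}/4$. So $\mathcal H^{c,\pi}\varphi\le0$ for a small fixed $\eps>0$, and \eqref{verify} gives $P\le\varphi$.
\end{proof}

\begin{lemma}\label{lem:shape}
The function $\ell=\ln(P/U)$ is convex and nonincreasing on $[0,\infty)$, and $\ell(x)\asymp e^{-\kappa x}$. If $P'$ denotes the right derivative, then $e^{kx}P'(x)$ is nonincreasing on $(0,\infty)$, and $P'(x)\asymp|P(x)|\asymp e^{-kx}$ on $[1,\infty)$.
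\end{lemma}

\begin{proof}
Taking convex combinations of plans and using H\"older's inequality shows that $\ln(-P)$ is convex. Since $\ln(-U)$ is affine, $\ell$ is convex. Proposition \ref{prop:gap} gives $\ell\asymp e^{-\kappa x}$, and a bounded convex function on $[0,\infty)$ is nonincreasing. The remaining claims follow from $P'=|U|e^{\ell}(k-\ell')$.
\end{proof}

\section{Location of the free boundary}\label{sec:boundary}

The retirement region $\mathcal S=\{x\ge0:V(x)=P(x)\}$ is the set of wealth levels at which no plan does better than retiring at once.

\begin{theorem}[Retirement region]\label{boundary}
Assume \eqref{cara} and (L1)--(L4). If $Y\ge\Delta$, then $\mathcal S$ is empty. There is a constant $C$, independent of $Y$, such that for all $0<Y<\Delta$,
\[
[x_Y+C,\infty)\subset\mathcal S\subset[x_Y-C,\infty),\qquad\text{where }x_Y=\frac1\kappa\ln\frac{\Delta}{\Delta-Y}.
\]
\end{theorem}

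\begin{proof}
Put $f=\Delta-Y$.

\emph{Step 1: low wealth.} We have $W(x)=F(x+Y/r)=e^{\gamma\Delta}P(x+Y/r)=U(x)e^{\gamma f+\ell(x+Y/r)}$. If $x\in\mathcal S$, then $W(x)\le P(x)$, that is,
\[
\ell(x)-\ell(x+Y/r)\le\gamma f .
\]
By Lemma \ref{lem:shape}, there is an integer $j$ with $\ell(x+j\Delta/(2r))\le\ell(x)/2$ for all $x\ge0$. For $Y\ge\Delta/2$, monotonicity and convexity then give $\ell(x)-\ell(x+Y/r)\ge\ell(x)/(2j)$. Hence $e^{-\kappa x}\le Cf$ on $\mathcal S$. This shows that $\mathcal S$ is empty for $Y\ge\Delta$, and it proves the second inclusion for $\Delta/2\le Y<\Delta$. For $Y<\Delta/2$ that inclusion is trivial, since $x_Y\le\kappa^{-1}\ln2$.

For the first inclusion we build a local barrier, in the spirit of the support estimates for obstacle problems in Brezis and Friedman \cite{BF}. Large portfolios, which allow wealth to jump far away, need a separate estimate. Let $0<f<\Delta$, let $x_0$ be large, and put $I=[x_0-1,x_0+1]$ and $E=e^{-kx_0}$. All constants below are independent of $x_0$, $Y$, $\eta$, and $\eps$.

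\emph{Step 2: the barrier.} For $s>0$, define the exponential tangent to a function $\varphi$ at $x$ by
\[
\Theta_x^s\varphi(x')=\varphi(x)+\varphi'(x)\,\frac{1-e^{-s(x'-x)}}{s}.
\]
If $e^{sx'}\varphi'(x')$ is nonincreasing on an interval containing $x$, then $\varphi\le\Theta^s_x\varphi$ on that interval. By Lemma \ref{lem:shape}, this applies to $P^\eta$ on $[0,\infty)$ with $s=k$. So $\Phi=\Theta_{x_0}^{k/2}P^\eta$ satisfies, for $x\ge0$,
\begin{equation}\label{sep}
\Phi(x)-P^\eta(x)\ge\Phi(x)-\Theta^k_{x_0}P^\eta(x)=\frac{(P^\eta)'(x_0)}{k}\big(1-e^{-k(x-x_0)/2}\big)^2 .
\end{equation}
For $\eps\in(0,1)$ and $2\le D\le x_0$, define
\[
\varphi=\begin{cases}(1-\eps)P^\eta+\eps\Phi&\text{on }[x_0-D,\infty),\\ U&\text{on }(-\infty,x_0-D).\end{cases}
\]
On $I$ we have $|\varphi|+|\Phi|\le CE$ and $\varphi'\asymp\Phi'\asymp E$.

We claim that there is a constant $D_0$ such that, if $D\ge D_0$,
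\begin{equation}\label{touch}
\varphi\le\Theta_x^{k/2}\varphi\quad\text{on }\R,\qquad\text{for every }x\in I .
\end{equation}
On $[x_0-D,\infty)$ this holds because $e^{kx'/2}\varphi'(x')$ is nonincreasing there. For $x'<x_0-D$, we have $U(x')\le-C^{-1}Ee^{k(x_0-x')}$ and $\Theta_x^{k/2}\varphi(x')\ge-CEe^{k(x_0-x')/2}$. The claim follows for large $D_0$.

\emph{Step 3: the drift on $I$.} We show that, for suitable $D$ and $\eps$,
\begin{equation}\label{super}
\mathcal H^{c,\pi}\varphi(x)-f\varphi'(x)\le0\qquad\text{for all }x\in I,\ c\in\R,\ \pi\in K .
\end{equation}
By \eqref{touch}, the function $\Theta^{k/2}_x\varphi$ touches $\varphi$ from above at $x$. Hence $\mathcal A^\pi\varphi(x)\le-\frac2k\varphi'(x)\Lambda(k\pi/2)$. Moreover, for $x\in I$ and any number $p\asymp E$,
\[
\sup_{c\in\R}\big(-e^{-\gamma c}+(rx-c)p\big)=\frac p\gamma\Big(\ln\frac{pe^{kx}}{\gamma}-1\Big)\le CE .
\]
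Therefore
\begin{equation}\label{coercive}
\mathcal H^{c,\pi}\varphi(x)\le CE-\tfrac2k\,\varphi'(x)\Lambda(k\pi/2),
\end{equation}
with $C$ independent of $D\ge D_0$. Since $\Lambda$ tends to infinity on $K$, there is a constant $M$, also independent of $D$, such that \eqref{super} holds for $|\pi|\ge M$. Now fix $D=\max(D_0,JM+2)$.

Let $|\pi|\le M$ and $x\in I$. Then $x+\pi\cdot z\ge x_0-D\ge0$ for $z\in\operatorname{supp}\nu$. Thus $\pi$ is safe at $x$, and
\[
\mathcal H^{c,\pi}\varphi(x)=(1-\eps)\mathcal H^{c,\pi}P^\eta(x)+\eps\mathcal H^{c,\pi}\Phi(x).
\]
Lemma \ref{lem:smooth} gives $\mathcal H^{c,\pi}P^\eta(x)\le0$ for $c\ge0$. The same holds for $c<0$ once $x_0$ exceeds a constant, because then $(P^\eta)'\le\gamma$ on $I$ and the expression is nondecreasing in $c\le0$. Since $\Theta_x^{k/2}\Phi=\Phi$, the bound \eqref{coercive} also holds for $\Phi$. As $\Lambda\ge\Lambda(\vartheta)$, it gives $\mathcal H^{c,\pi}\Phi(x)\le CE$. The left side of \eqref{super} is therefore at most $C\eps E-C^{-1}fE$. So \eqref{super} holds with $\eps=f/C_1$, where $C_1>\Delta$ is a large constant.

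\emph{Step 4: the barrier away from $x_0$.} Let $x\ge x_0-D$ and $|x-x_0|\ge1$. By $P^\eta\ge P$, Proposition \ref{prop:gap}, and \eqref{sep},
\[
\varphi(x)-U(x)=(P^\eta-U)(x)+\eps(\Phi-P^\eta)(x)\ge-Ce^{-\rho(x_0-D)}+C^{-1}fe^{-kx_0}.
\]
The right side is nonnegative if $x_0\ge x_Y+C_2$ for a large constant $C_2$. Since $x_Y\ge0$, we can choose $C_2$ so that the earlier requirements on $x_0$ are also met. Then $\varphi(x)\ge U(x)$ whenever $|x-x_0|\ge1$.

\emph{Step 5: verification.} Take any admissible plan from $x_0\ge x_Y+C_2$. Let $T$ be the minimum of $\tau$ and the first time at which $|X-x_0|\ge1$. On $[-Y/r,\infty)$, the function $\varphi$ is the sum of a bounded $C^2$ function with bounded derivatives and a bounded Borel function that vanishes on $[x_0-\frac32,\infty)$. We apply It\^o's formula to the first part. Up to time $T$ the second part changes only through a jump at $T$, and we apply the compensation formula to it. By \eqref{drift} and \eqref{super},
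\[
\E\Big[\int_0^Te^{-\beta t}u(c_t)\,dt+e^{-\beta T}\varphi(X_T)\Big]\le\varphi(x_0)=P^\eta(x_0).
\]

It remains to bound the conditional payoff after $T$ by $e^{-\beta T}\varphi(X_T)$ on $\{T<\infty\}$. By \eqref{verify}, \eqref{drift}, \eqref{HU}, and $f>0$, that payoff is at most $e^{-\beta T}U(X_T)$. By Step 4, this suffices if $|X_T-x_0|\ge1$. Otherwise $T=\tau$, and the payoff is at most $e^{-\beta T}P^\eta(X_T)$ by \eqref{verify} and Lemma \ref{lem:smooth}. This suffices by \eqref{sep}.

Hence $V(x_0)\le P^\eta(x_0)\le P(x_0+2\eta)$. Letting $\eta\downarrow0$ gives $x_0\in\mathcal S$.
\end{proof}

\begin{remark}
In the Black--Scholes market with Sharpe ratio $\theta>0$, putting $\rho=km$ turns \eqref{root} into $\theta^2m^2+(2(\beta-r)-\theta^2)m-2\beta=0$. Thus $\kappa=\gamma r(m_+-1)$, where $m_+$ is the positive root. This agrees with the explicit dual boundary in \cite[Section 6]{GS}, which is proportional to $(\Delta-Y)^{1/(m_+-1)}$ for $Y$ near $\Delta$.
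\end{remark}

\section{Sharpness and summary}\label{sec:sharp}

We now show that the criterion can fail when neither (R) nor (C) holds. Assume that $u\in C^2((0,\infty))$ and that, for some $p>0$,
\begin{equation}\label{rra}
-cu''(c)\le p\,u'(c)\qquad\text{for all }c>0 .
\end{equation}
Consider one stock, with $K=\R$, for which $R_t$ is $(\mu-r)t+\sigma B_t$ plus an independent compound Poisson process with L\'evy measure
\[
\nu(dz)=\lambda(1+z)^p\,\one_{(-1,0)}(z)\,dz .
\]
Here $B$ is a Brownian motion and $\sigma,\lambda>0$. Conditions (L1)--(L3) hold. A position $\pi$ is safe at $x\ge0$ exactly when $\pi\le x$, an effect of crash risk discussed by Liu et al.\ \cite{LLP}. We assume that
\[
\hat r:=\mu-p\sigma^2-\lambda/2>r .
\]
Then $0<b\le\mu-r$, so $rx+b\pi\le\mu x$ for safe $\pi$. Consequently $\E\int_0^\infty e^{-\mu t}c_t\,dt\le x$ whenever $c\ge0$ and $(x,c)\in\M$. By Jensen's inequality, $F$ is finite on $(0,\infty)$ if $\mu\le\beta$, and also if $u$ is logarithmic or bounded above.

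\begin{theorem}[Bounded risk aversion]\label{failure}
In this market, assume \eqref{rra} and let $F$ be finite on $(0,\infty)$. Then the agent never retires whenever $Y\ge(r/\hat r)\Delta$.
\end{theorem}

\begin{proof}
Fix $\eta\in(0,1]$ and put $v=u(\cdot+\eta)$. Then $v$ is finite on $[0,\infty)$ and satisfies \eqref{rra}, and $F_v(x)\le F(x+\eta/r)$.

We first show that $F_v$ inherits the bound on risk aversion (compare Kramkov and S\^\i rbu \cite{KS}). For each $c\ge0$, condition \eqref{rra} implies that $v(xc)$ is a convex function of the variable $\int_1^xs^{-p}ds$. Expectations and suprema preserve convexity, and
\[
F_v(x)=\sup\Big\{\E\int_0^\infty e^{-\beta t}v(xc_t)\,dt:\ c\ge0,\ (1,c)\in\M\Big\}.
\]
So $x^pF_v'(x)$ is nondecreasing on $(0,\infty)$. Since $x/(x+s)$ increases with $x$ for $s>0$, the same is true of $x^p\Psi'(x)$, where $\Psi=F_v^\eta$. Thus, for $x>0$ and $z\in(-1,0)$,
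\begin{equation}\label{inherit}
x\Psi''(x)\ge-p\Psi'(x),\qquad\Psi'(x(1+z))\le(1+z)^{-p}\Psi'(x).
\end{equation}

Put $h=Y/r$ and $\varphi(x)=\Psi(x+h)$. We check that the drift in the verification argument is nonpositive. Before retirement, $X+h\ge0$ solves \eqref{wealth} with $n=c$, and $u\le v$. So the drift is nonpositive by Lemma \ref{lem:smooth}.

After retirement we have $x\ge0$ and $\pi\le x$. Then $\pi+h$ is safe at $\hat x=x+h$, and
\begin{align*}
\mathcal L^{c+\Delta,\pi+h}\Psi(\hat x)-\mathcal L^{c,\pi}\varphi(x)
={}&(\mu h-\Delta)\Psi'(\hat x)+\tfrac12\sigma^2h(2\pi+h)\Psi''(\hat x)\\
&+\int\big(\Psi(\hat x+(\pi+h)z)-\Psi(\hat x+\pi z)\big)\nu(dz).
\end{align*}
Since $2\pi+h\le2\hat x$ and $\Psi''\le0$, the second term is at least $-p\sigma^2h\Psi'(\hat x)$ by \eqref{inherit}. Since $\hat x+(\pi+h)z\ge\hat x(1+z)$, concavity and \eqref{inherit} bound the integrand below by $hz(1+z)^{-p}\Psi'(\hat x)$. The integral is thus at least $-\lambda h\Psi'(\hat x)/2$, and the whole right side is at least $(\hat rh-\Delta)\Psi'(\hat x)\ge0$. By Lemma \ref{lem:smooth},
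\[
\bar u(c)+\mathcal L^{c,\pi}\varphi(x)\le v(c+\Delta)+\mathcal L^{c+\Delta,\pi+h}\Psi(\hat x)\le0 .
\]

Now \eqref{verify} gives $V(x)\le\Psi(x+h)\le F(x+h+2\eta+\eta/r)$. Letting $\eta\downarrow0$, we obtain $V(x)\le F(x+h)=W(x)$.
\end{proof}

Together, Theorems \ref{main} and \ref{failure} give the following characterization.

\begin{corollary}\label{summary}
Let $u\in C^2((0,\infty))$. Suppose that $-cu''(c)/u'(c)$ is bounded near $0$ and has a limit in $[0,\infty]$ as $c\to\infty$. The following are equivalent.\\
(i) The limit is infinite.\\
(ii) In every market, the agent never retires if and only if $Y\ge\Delta$.\\
(iii) There is an income $Y>0$ for which $V\ne W$ in every market.
\end{corollary}

\begin{proof}
Statement (i) implies (R), so (ii) follows from Theorem \ref{main}. Statement (ii) implies (iii) with $Y=\Delta/2$. If (i) fails, then \eqref{rra} holds for some $p$. Given $Y>0$ and $\beta>0$, take $\mu=\beta$, and take $\sigma,\lambda>0$ so small that $\hat r\ge\beta/2$. Then choose $r\in(0,\hat r)$ with $r\Delta\le\hat rY$. Theorem \ref{failure} gives $V=W$, so (iii) fails.
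\end{proof}

\begin{remark}[Economic interpretation]
Income can be pledged to lenders, while leisure cannot. When crash risk limits leverage, a worker can therefore hold more stock than a retiree with the same wealth. With bounded relative risk aversion this limit can matter at every level of wealth, and $\hat r$ then plays the part of the shadow interest rate of Cvitani\'c and Karatzas \cite{CK}. Under (R), Theorem \ref{main}(i) shows that this advantage of income disappears as wealth grows.

The effect can be large. Take $u(c)=\ln c$ and the parameters $r=0.01$, $\mu=0.07$, $\sigma=0.2$ used in \cite{GS}. Without crashes, (C) holds and the critical income is $\Delta$. For $0<\lambda<0.04$, every income of at least $\Delta/(3-50\lambda)$ prevents retirement, however small $\lambda$ is.
\end{remark}

\section{Conclusions}\label{sec:end}

The no-retirement condition $Y\ge\Delta$ of Gang and Shin holds in all markets satisfying (M1)--(M3) when relative risk aversion tends to infinity. When relative risk aversion is bounded, no positive threshold is valid in all markets. For replicable random income, $Y$ is replaced by the interest on the market value of future income. For exponential utility in L\'evy markets, the wealth needed for retirement grows like $\kappa^{-1}\ln(1/(\Delta-Y))$ as income approaches $\Delta$.

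The closed-form consumption and portfolio rules of \cite{GS} are specific to the Black--Scholes market, and we have not extended them. We also leave open whether the retirement region in a L\'evy market is always exactly a half-line. Theorem \ref{boundary} confines any exception to an interval whose length is bounded independently of income.

\end{document}
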